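# A COUNTING PROOF OF FINITE-SAMPLE SAFETY FOR BATCH-LEVEL POLICY SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A treatment policy is safe at the batch level if it rarely loses materially to a baseline on a deployment batch. Anonymous (2027) certifies such policies from randomized logs and proves that the selected policy is safe with probability at least $1-\alpha$. That proof passes through the coverage of exact binomial confidence bounds. In this paper, we prove the same theorem by counting the ways in which an unsafe candidate can be certified. We cover this event by finitely many events of equal probability, and the equation defining the certificate says that these probabilities add up to the error budget. The proof needs no binomial distribution function, monotonicity lemma, or test inversion. The assumptions, selection rule, and constants are unchanged. The count also applies when the evaluation rule is updated between calibration batches.

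## 1 INTRODUCTION

When a limited treatment is shared within a batch, a new policy can raise average outcomes and still perform poorly on some batches. Anonymous (2027), which we call the source paper, controls how often this happens. Its procedure computes a lower confidence bound for a candidate's gain on each calibration batch and flags the batch when that bound is too low. Candidates with few flags are certified. Its main result, Theorem 3, states that all certified candidates are safe with probability at least $1-\alpha$.

Most of the work in that proof goes into an intermediate claim: the Clopper–Pearson bound covers every possible flag probability. The bound is defined by a beta quantile, so the proof first rewrites it through the binomial distribution function. It then inverts that function, using monotonicity in both the count and the success probability. Safety, however, concerns only whether an unsafe candidate passes one fixed cutoff. This suggests a question: *Can the probability of a false certificate be read directly from the equation that defines the certificate?*

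We show that it can. The defining equation has the form

$$\text{an integer}\times\text{an integral}=\text{the error budget of one candidate}.$$

The integer counts a family of events that cover false certification, and the integral is the probability of each event. The union bound then gives the theorem.

This paper makes two **contributions**:

(i) We give a short proof of the full safety theorem that uses no auxiliary lemma and no cited result.

(ii) We show that the same count permits lower bounds that depend on earlier calibration batches, in which case the flag count need not be binomial.

## 2 Related Work

**Risk calibration and exact binomial bounds.** The certificate is the bound of Clopper & Pearson (1934). Learn then Test obtains guarantees after selection from valid p-values and familywise error control (Angelopoulos et al., 2025). Applying it here requires a valid binomial p-value and its equivalence with the Clopper–Pearson rule, as stated by Priye et al. (2026, Proposition 1). Schnitzer et al. (2026) treat a related problem in which each task's performance is known only through a lower confidence bound. Two ingredients of our proof come from the source paper. One is the inequality between flag probability and risk in its Theorem 2, which we rederive in one line. The other is the largest passing count, which it introduces to study certification probability.

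**Uniform variables and order statistics.** Generating coin flips by thresholding uniform variables goes back to Bayes (1763). The beta law of uniform order statistics underlies tolerance limits (Wilks, 1941; Scheffé & Tukey, 1945), which Vovk (2012) connects to conformal prediction. The argument closest to ours is the classical order-statistic proof of the beta–binomial identity, recalled by Chafaï & Concordet (2009, Lemma 2.8). Our count is the textbook calculation of an order statistic's density, used only as an upper bound. The sequential coupling in our extension is also standard (see, for example, Liggett et al., 1997).

The devices we use are therefore classical. In the treatment of Chafaï & Concordet, uniform variables identify the confidence limit as a beta quantile, and a separate theorem establishes coverage. We apply them to false certification itself, which makes the intermediate statements unnecessary.

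## 3 Problem Setup

We use the model of the source paper. Every probability, expectation, and independence statement is conditional on the training state $\mathcal T$, which we omit from the notation. This state fixes a baseline $\pi_0$ and candidates $\pi_1,\dots,\pi_K$. We also fix $\epsilon\ge0$ and $\alpha,\delta,\eta\in(0,1)$.

**Batches, gains, and risk.** A batch has pretreatment information $H$, size $N(H)$, and a set $\mathcal Z(H)$ of feasible allocations. Policy $k$ returns an allocation $\pi_k(H)=(a_i^k(H))_i\in\mathcal Z(H)$. Let $\mu_i(a,H)$ be the conditional mean outcome of unit $i$ under treatment $a$. The gain and underperformance risk of policy $k$ are

$$\Delta_H(k)=\frac1{N(H)}\sum_{i=1}^{N(H)}\big\{\mu_i(a_i^k(H),H)-\mu_i(a_i^0(H),H)\big\},\qquad R(k)=\mathbb P\{\Delta_H(k)<-\epsilon\}. \tag{1}$$

In particular, $R(0)=0$. We call $k$ *unsafe* if $R(k)>\delta$.

**Calibration logs.** We observe $C$ batches $H_1,\dots,H_C$, each with a randomized treatment log. The following conditions are Assumptions 2 and 3 of the source paper.

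**Assumption 1** (Calibration sampling)**.** *The $C$ pairs of a batch and its log, together with the corresponding pair for a future batch $H$, are independent draws from one distribution.*

**Assumption 2** (Conditional lower bound)**.** *For each candidate $k$, one fixed rule maps batch $c$ and its log to a number $L_c(k)$, and almost surely*

$$\mathbb P\{L_c(k)\le\Delta_{H_c}(k)\mid H_c\}\ge1-\eta. \tag{2}$$

Candidates may share logs, and their lower bounds may be arbitrarily dependent.

## 4 Risk Certification and Policy Selection

### 4.1 The certificate

The flags of candidate $k$ and their total are

$$F_c(k)=\mathbf 1\{L_c(k)<-\epsilon\},\qquad S_k=\sum_{c=1}^C F_c(k). \tag{3}$$

For $0\le s<C$, let $u(s)$ be the $1-\alpha/K$ quantile of $\mathrm{Beta}(s+1,C-s)$. With the beta density written out, this definition reads

$$C\binom{C-1}{s}\int_{u(s)}^1v^s(1-v)^{C-1-s}\,dv=\frac\alpha K. \tag{4}$$

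Set $u(C)=1$. Thus $u(s)$ is exactly $u_{\mathrm{CP}}(s,C,\alpha/K)$ in the source paper. A count $s$ *passes* if $u(s)\le(1-\eta)\delta$, and the certified set is

$$\widehat{\mathcal S}=\{k\in\{1,\dots,K\}:S_k\text{ passes}\}. \tag{5}$$

Let $\widehat k$ be any data-dependent element of $\widehat{\mathcal S}\cup\{0\}$. This includes the source paper's choice, which maximizes estimated mean gain over that set.

### 4.2 Counting false certificates

**Theorem 1** (Finite-sample safety; Anonymous, 2027, Theorem 3)**.** *Under Assumptions 1 and 2,*

$$\mathbb P\{R(k)\le\delta\text{ for all }k\in\widehat{\mathcal S}\}\ge1-\alpha. \tag{6}$$

*Hence $\mathbb P\{R(\widehat k)>\delta\}\le\alpha$. Moreover, $\pi_{\widehat k}(H)\in\mathcal Z(H)$ for every $H$.*

Appendix A.1 contains the complete proof. The idea is to give each batch a uniform score, with low scores producing flags. Let $b$ be the largest passing count. For an unsafe candidate, every score below $u(b)$ produces a flag, so certification requires the score of rank $b+1$ to be at least $u(b)$. There are $C\binom{C-1}{b}$ choices for the batch of that rank and the set of batches ranked below it. Each choice contributes the integral in (4).

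### 4.3 Updating the evaluation rule

The count needs independent scores, but it does not need independent flags. Let $\mathcal G_c$ be the $\sigma$-field generated by the first $c$ batches and their logs, with $\mathcal G_0$ trivial. The candidates and $C$ remain fixed in advance.

**Proposition 2** (Safety with adaptive evaluation)**.** *The conclusions of Theorem 1 hold if Assumptions 1 and 2 are replaced by the following conditions for every $c$ and every candidate $k$. The batch $H_c$ has the law of $H$ and is independent of $\mathcal G_{c-1}$. The bound $L_c(k)$ is $\mathcal G_c$-measurable, and almost surely*

$$\mathbb P\{L_c(k)\le\Delta_{H_c}(k)\mid H_c,\mathcal G_{c-1}\}\ge1-\eta. \tag{7}$$

Appendix A.2 contains the proof, which changes only how flags are generated from scores. Outcome models and logging probabilities may thus be updated from earlier batches, provided (7) holds. Theorem 1 does not rely on this proposition.

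## 5 Comparison of Proofs

We compare our proof with that of the source paper (its Appendices A.2–A.4) and with the shortest alternative we could assemble from the literature. The alternative applies Learn then Test to binomial p-values, converts the test into the Clopper–Pearson rule, and identifies the beta quantile through order statistics. All three proofs bound the flag probability from below and sum errors over candidates. Table 1 lists the steps in between.

Table 1: Steps between the flag inequality and the sum over candidates.

| Step | Source paper | Learn then Test route | This paper |
|---|---|---|---|
| Binomial law of the flag count | yes | yes | no |
| Beta–binomial identity | yes | yes | no |
| Monotonicity of the binomial distribution function in its parameter | yes | yes | no |
| Monotonicity of $u(s)$ in $s$ | yes | no | no |
| Coverage lemma or validity of a p-value | yes | yes | no |
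| Conversion between the bound and a test | within the coverage lemma | yes | no |
| Underlying calculation | differentiate a binomial sum, or integrate a beta density | count rankings of uniform scores | count rankings of uniform scores |

Each proof makes one calculation that connects the beta density to the flags. In ours, that calculation already bounds the probability of false certification, so no further step is needed.

A Chernoff bound would also give a short argument, but it does not reach the stated constant. In the source paper's main experiments, $C=160$, $K=18$, $\alpha=0.05$, and $(1-\eta)\delta=0.0495$, and one flag passes. As the flag probability $q$ decreases to $0.0495$, the optimized Chernoff bound on $\mathbb P\{S_k\le1\}$ is

$$Cq\left(\frac{1-q}{1-1/C}\right)^{C-1}\approx0.0067,$$

whereas the budget is $\alpha/K\approx0.0028$. The count gives exactly $\alpha/K$.

## 6 Conclusion

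We have proved the batch-level safety theorem directly from the definition of its certificate. The coefficient of the beta density counts the events that cover false certification, and the remaining integral is the probability of each one. The same count covers evaluation rules that learn from earlier calibration batches.

**Limitations and future work.** The original proof is already elementary. Our improvement removes intermediate steps and introduces no new probabilistic technique. As in the original theorem, conditional coverage is a hypothesis. We do not revisit the source paper's separate results on constructing lower bounds or retaining mean gain. Data-dependent stopping and data-dependent candidates would require further arguments.

## AI use statement

An AI system wrote this paper, including its proofs. The proofs have not been formally verified.

## REFERENCES

Anastasios N. Angelopoulos, Stephen Bates, Emmanuel J. Candès, Michael I. Jordan, and Lihua Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. *The Annals of Applied Statistics*, 19(2):1641–1662, 2025. arXiv:2110.01052.

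Anonymous. Safe policy selection for resource-constrained treatment allocation with batch-level underperformance control. Submission to ICLR, 2027.

Thomas Bayes. An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions of the Royal Society of London*, 53:370–418, 1763.

Djalil Chafaï and Didier Concordet. Confidence regions for the multinomial parameter with small sample size. *Journal of the American Statistical Association*, 2009. arXiv:0805.1971, whose numbering we use.

C. J. Clopper and E. S. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika*, 26(4):404–413, 1934.

Thomas M. Liggett, Roberto H. Schonmann, and Alan M. Stacey. Domination by product measures. *The Annals of Probability*, 25(1):71–95, 1997.

Parivesh Priye, Yufeng Wang, Haibin Ling, and Michael Chaykowsky. Available guardrails: Certifying selective prediction across ML systems. arXiv:2609.22048, 2026.

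H. Scheffé and J. W. Tukey. Non-parametric estimation. I. Validation of order statistics. *The Annals of Mathematical Statistics*, 16(2):187–192, 1945.

Yannik Schnitzer, Mathias Jackermeier, Alessandro Abate, and David Parker. Probabilistic performance guarantees for multi-task reinforcement learning. arXiv:2602.02098, 2026.

Vladimir Vovk. Conditional validity of inductive conformal predictors. arXiv:1209.2673, 2012.

S. S. Wilks. Determination of sample sizes for setting tolerance limits. *The Annals of Mathematical Statistics*, 12(1):91–96, 1941.

## A Proofs of the Main Results

### A.1 Safety after selection

*Proof of Theorem 1.* If no count passes, then $\widehat{\mathcal S}$ is empty and (6) holds. Otherwise let $b$ be the largest passing count and put $t=u(b)$. Then $t\le(1-\eta)\delta<1$, so $b<C$.

Fix an unsafe $k$ and drop it from the notation for flags, bounds, and gains. A batch with $L_c\le\Delta_{H_c}<-\epsilon$ is flagged, so (2) gives

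$$q:=\mathbb P\{F_c=1\}\ge\mathbb E\big[\mathbf 1\{\Delta_{H_c}<-\epsilon\}\,\mathbb P\{L_c\le\Delta_{H_c}\mid H_c\}\big]\ge(1-\eta)R(k)>t. \tag{8}$$

These flags are independent and identically distributed, and they alone determine whether $k$ is certified. We may therefore take $F_c=\mathbf 1\{V_c<q\}$, where $V_1,\dots,V_C$ are independent and uniform on $[0,1)$.

Sort the batches by increasing $V_c$, breaking ties by index. Let $A$ be the set of the first $b$ batches and let $j$ be the next one. If $V_j<t$, these $b+1$ batches are all flagged and $k$ is not certified. Certification therefore implies one of the $C\binom{C-1}{b}$ events

$$E_{j,A}=\big\{V_j\ge t,\quad V_c\le V_j\text{ for }c\in A,\quad V_c\ge V_j\text{ for }c\notin A\cup\{j\}\big\},\qquad |A|=b,\ j\notin A.$$

For a fixed pair $(j,A)$, the probability of $E_{j,A}$ given $V_j=v\ge t$ is $v^b(1-v)^{C-1-b}$. The union bound and the definition (4) now give

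$$\mathbb P\{k\in\widehat{\mathcal S}\}\le C\binom{C-1}{b}\int_t^1v^b(1-v)^{C-1-b}\,dv=\frac\alpha K. \tag{9}$$

Summing over the at most $K$ unsafe candidates proves (6). The remaining claims hold because $\widehat k\in\widehat{\mathcal S}\cup\{0\}$, $R(0)=0$, and every policy is feasible. □

### A.2 Adaptive evaluation

*Proof of Proposition 2.* As in Appendix A.1, we may assume that some count passes, define $b$ and $t$, and fix an unsafe $k$. The batch $H_c$ is independent of $\mathcal G_{c-1}$ and has the law of $H$. Repeating (8) conditionally on $\mathcal G_{c-1}$, with (7) in place of (2), gives

$$\mathbb P\{F_c=1\mid\mathcal G_{c-1}\}\ge(1-\eta)R(k)>t.$$

The earlier flags are $\mathcal G_{c-1}$-measurable. By the tower property,

$$q_c(f_1,\dots,f_{c-1}):=\mathbb P\{F_c=1\mid F_1=f_1,\dots,F_{c-1}=f_{c-1}\}>t$$

for every history of positive probability. Set $q_c=1$ on all other histories.

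Take independent uniform scores $V_1,\dots,V_C$ and generate the flags recursively by

$$F_c=\mathbf 1\{V_c<q_c(F_1,\dots,F_{c-1})\}.$$

This construction reproduces each conditional probability, and hence the joint law of the flags. Every batch with $V_c<t$ is still flagged. That is the only relation between flags and scores used to derive (9), so the rest of Appendix A.1 applies unchanged. □
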